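# Voters, Margins and Efficient Learning under the Distinguishing Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the Distinguishing Feature (DF) model of Parhi and Rajkumar can express and whether it can be learnt efficiently. In this model, $n$ items have hidden embeddings in $\mathbb R^d$, and the coordinate in which two items differ most decides their comparison. Let $h=\lfloor\log_2 d\rfloor$. We prove that every DF tournament is the majority relation of $O_d((\log n)^h)$ voters and has margin complexity $O_d((\log n)^{h+1})$. Both bounds are optimal when $h$ is even, and within one factor of $\log n$ when $h$ is odd. Existing bounds on factorization norms give an exponent linear in $d$.

The proof rests on a result that is tight for every $m$: sign matrices determined by which of $m$ score differences is largest have worst-case margin complexity $\Theta_m((\log n)^{\lfloor\log_2m\rfloor})$. As a consequence, a polynomial-time algorithm predicts any DF tournament with $O_d(n(\log n)^{2h+3})$ mistakes on adversarially chosen pairs, although fitting the model is NP-hard already for $d=3$.

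## 1. Introduction

Suppose that a few pairs among $n$ items have been compared, and that the remaining comparisons are to be predicted. Under the Bradley-Terry-Luce (BTL) model, efficient algorithms do this from a nearly linear number of pairs. The BTL model, however, admits no cycles. A useful replacement should express rich cyclic behaviour and still be learnable in polynomial time from about as little data.

Parhi & Rajkumar (2023) proposed the Distinguishing Feature (DF) model for this purpose. Every item has $d$ hidden features, and only the feature with the largest gap matters in a comparison. They showed that three features produce cycles of every length, found a tournament on 8 nodes that three features cannot produce, and observed in experiments that a neural network learns the model from few comparisons. They left open which tournaments the model realizes, and they gave no guarantee for learning.

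We approach both questions through one decomposition of DF tournaments. It controls the number of voters whose majority reproduces the tournament, and also the margin with which inner products can represent it.

**Main Contributions:** We first observe that three features realize exactly the majority tournaments of three voters. With four features, no bounded number of voters is enough. Our main result (Theorem 5.5) is that the worst-case number of voters in dimension $d$ is

$$(\log n)^{\log_2 d+O(1)}.$$

We determine its exact order whenever $\lfloor\log_2d\rfloor$ is even. For example, it is $\Theta(\log^2n)$ for $4\le d\le7$ and $\Theta(\log^4n)$ for $16\le d\le31$.

The main difficulty is the upper bound. Locating the distinguishing feature takes a number of comparisons linear in $d$, and in the usual dyadic decomposition each of them costs a factor of $\log n$. We show that about $\log_2d$ such factors suffice (Theorem 5.4).

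For learning, we obtain polynomial-time algorithms that use $O_d(n(\log n)^{2\log_2d+3})$ pairs at any fixed accuracy (Theorems 6.1 and 6.2). They require no bound on the embeddings, no knowledge of the link function and no assumption on the distribution of the pairs.

## 2. Related Work

Our results connect work in preference learning, social choice and matrix complexity.

**Prior work on learning from comparisons:** Negahban et al. (2017) learn the BTL model from nearly linearly many comparisons. Hazan et al. (2012) compete online with the best ranking. Intransitive alternatives include the Blade-Chest (Chen & Joachims, 2016), majority vote (Makhijani & Ugander, 2019) and salient feature (Bower & Balzano, 2020) models, the last of which has observed features. Lee & Chen (2025) prove error bounds under approximate low rank. Our algorithm is a form of the matrix Winnow method of Herbster et al. (2016), whose mistake bound depends on margin complexity. Our contribution is the bound on that quantity.

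**Prior work on representing tournaments:** Every tournament is a majority relation (McGarvey, 1953), and the worst case needs $\Theta(n/\log n)$ voters (Stearns, 1959; Erdős & Moser, 1964). Three voters suffice on at most 7 nodes (Eggermont et al., 2013), but not on 8 (Shepardson & Tovey, 2009). Brandt & Frank (2026) proved that recognizing three-voter tournaments is NP-complete. Pálvölgyi & Gyárfás (2014) consider tournaments determined by several linear orders, and Rajkumar et al. (2021) study low-rank representations.

**Prior work on margins and factorization norms:** Margin complexity is inverse discrepancy up to a constant (Linial & Shraibman, 2009). For a linear order it is $\Theta(\log n)$, as Srinivasan & Yehudayoff (2023) show using the Hilbert matrix, following Kwapień & Pełczyński (1970). Our lower bounds combine their witness with the dual polynomial method (Sherstov, 2011; Shi & Zhu, 2009).

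The closest upper bound is due to Tomon (2025), who bounds the $\gamma_2$ norm of semilinear relations in $\mathbb R^d$ by $(\log n)^{O(d)}$. Combined with matrix Winnow, it gives $n(\log n)^{O(d)}$ mistakes for the DF model. That route cannot reach a sublinear exponent, since the dominance order in $\mathbb R^d$ already has norm $\Theta_d(\log^dn)$ (Matoušek et al., 2020).

## 3. Problem Setting and Preliminaries

The items are $[n]=\{1,\dots,n\}$ with $n\ge2$. We write $\log$ for $\log_2$ and $\circ$ for the entrywise product.

**Preferences and tournaments:** Each comparison of $i$ and $j$ is won by $i$ with probability $P_{ij}=1-P_{ji}\ne 1/2$, independently of all others. The tournament of $\mathbf P$ is the matrix $\mathbf T$ with zero diagonal and $T_{ij}=\operatorname{sgn}(P_{ij}-1/2)$.

**Voters:** A voter is a ranking of $[n]$. Its *order matrix* $\mathbf G$ has $G_{ij}=1$ if $i$ is above $j$, and $G_{ij}=0$ otherwise. We write $\operatorname{vot}(\mathbf T)$ for the least number of voters such that, on every pair, a strict majority agrees with $\mathbf T$.

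**Margin complexity:** The norm $\gamma_2(\mathbf S)$ is the minimum of $\max_{i,j}\|\mathbf u_i\|\|\mathbf v_j\|$ over all factorizations $S_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$. For a matrix $\mathbf A$ with entries in $\{0,\pm1\}$, let

$$\operatorname{mc}(\mathbf A)=\min\{\gamma_2(\mathbf S): A_{ij}S_{ij}\ge1\text{ whenever }A_{ij}\ne0\}.$$

Order matrices have $\gamma_2$ norm at most $\lceil\log n\rceil$ (see the appendix). Summing $\mathbf G-\mathbf G^\top$ over the voters therefore gives

$$\operatorname{mc}(\mathbf T)\le2\lceil\log n\rceil\operatorname{vot}(\mathbf T).\tag{1}$$

**Performance measures:** An online learner receives a pair, predicts the winner and then sees the outcome. We count its mistakes. For an estimate $\hat{\mathbf P}$ we use the two measures of Parhi and Rajkumar. The *prediction accuracy* is the fraction of pairs on which $\hat P_{ij}$ and $P_{ij}$ lie strictly on the same side of $1/2$. The *RMSE* is the root mean square of $\hat P_{ij}-P_{ij}$ over all pairs.

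## 4. The Distinguishing Feature Model and Argmax Matrices

Item $i$ has an embedding $\mathbf e_i\in\mathbb R^d$. For $i\neq j$, put $\mathbf z=\mathbf e_i-\mathbf e_j$ and let $k^*$ maximize $|z_k|$. The DF model sets $P_{ij}=\phi(z_{k^*})$. We take the link $\phi$ to be nondecreasing, with $\phi(x)+\phi(-x)=1$ and $\phi(x)>1/2$ for $x>0$. Then

$$T_{ij}=\operatorname{sgn}\big(\max_kz_k+\min_kz_k\big).\tag{2}$$

We require the sum in (2) to be nonzero, and write $\mathrm{DF}_d$ for the resulting class of tournaments. Small perturbations of the embeddings leave the tournament unchanged, and so does adding a constant feature.

**Remark:** Some convention on ties is needed. With $\mathbf e_i=(i,-i)$, breaking ties separately for each pair would produce every tournament. A fixed priority among the features gives the same tournaments as our convention, as one sees by rescaling the features slightly.

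Call $\mathbf A\in\{0,\pm1\}^{n\times n}$ an *argmax matrix of order $m$* if there are vectors $\mathbf a_i,\mathbf b_j\in\mathbb R^m$ and a colouring $c:[m]\to\{\pm1\}$ with the following property: whenever $A_{ij}\ne0$, every maximizer $k$ of $a_{ik}-b_{jk}$ has $c(k)=A_{ij}$.

A tournament in $\mathrm{DF}_d$ is an argmax matrix of order $2d$. Indeed, take $\mathbf a_i=\mathbf b_i=(\mathbf e_i,-\mathbf e_i)$, and colour the first $d$ coordinates $+1$ and the others $-1$.

## 5. Theoretical Aspects of the DF Model

All proofs are in the appendix. We start with the low dimensions, where the class has a familiar description.

**Proposition 5.1.** *$\mathrm{DF}_1$ and $\mathrm{DF}_2$ consist of the transitive tournaments. $\mathrm{DF}_3$ consists of the majority tournaments of three voters.*

By the results cited in Section 2, the forbidden tournament of Parhi and Rajkumar therefore has the fewest possible nodes, and membership in $\mathrm{DF}_3$ is NP-complete.

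Higher dimensions correspond to rules other than majority. Let $F:\{\pm1\}^k\to\{\pm1\}$ be odd, meaning $F(-\mathbf s)=-F(\mathbf s)$. We call $\mathbf T$ an *$F$-aggregate* if there are $k$ rankings with $T_{ij}=F(s_1,\dots,s_k)$ for all $i\ne j$, where $s_r=1$ exactly when ranking $r$ puts $i$ above $j$.

**Proposition 5.2.** *Every aggregate of $k$ rankings lies in $\mathrm{DF}_{2^{k-1}}$. Every tournament in $\mathrm{DF}_d$ is an aggregate of $d^2$ rankings.*

We next determine the cost of simulating a given rule by majority. The *threshold degree* of $F$ is the least degree of a real polynomial $p$ with $F(\mathbf s)p(\mathbf s)>0$ for all $\mathbf s$.

**Theorem 5.3.** *Let $F$ be odd with threshold degree $t$. Among $F$-aggregates on $n$ items, the maximum of $\operatorname{vot}$ is $\Theta_F((\log n)^{t-1})$ and the maximum of $\operatorname{mc}$ is $\Theta_F((\log n)^t)$.*

The following theorem is the technical core of the paper.

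**Theorem 5.4.** *Let $m\ge2$. For every $n\times n$ argmax matrix $\mathbf A$ of order $m$, there is a matrix $\mathbf S$ with*

$$\gamma_2(\mathbf S)\le2^{O(m^4)}(\log n)^{\lfloor\log m\rfloor}\qquad\text{and}\qquad 1\le A_{ij}S_{ij}\le2^{m+1}-1\ \text{ whenever }A_{ij}\ne0.$$

*Conversely, some such $\mathbf A$ has $\operatorname{mc}(\mathbf A)=\Omega_m((\log n)^{\lfloor\log m\rfloor})$.*

The upper bound has three steps. First, random rounding arranges the $m$ differences into a tree of clusters, and the way in which any subset first splits can be read at the cost of a single factor of $\log n$. Second, inclusion-exclusion detects any node of this tree, however deep, as a *linear* combination of these readings. Third, exponential weights select the first node at which the path to the maximum enters a cluster of at most half the size. Each factor of $\log n$ thus halves the set of candidates.

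The same decomposition can be realized by voters, which gives our main result.

**Theorem 5.5.** *Let $h=\lfloor\log d\rfloor$. Every $\mathbf T\in\mathrm{DF}_d$ on $n$ items satisfies*

$$\operatorname{vot}(\mathbf T)\le2^{O(d^4)}(\log n)^h,\qquad\operatorname{mc}(\mathbf T)\le2^{O(d^4)}(\log n)^{h+1}.$$

*Conversely, with $h'=2\lfloor h/2\rfloor$, some $\mathbf T\in\mathrm{DF}_d$ on $n$ items has*

$$\operatorname{vot}(\mathbf T)=\Omega_d((\log n)^{h'}),\qquad\operatorname{mc}(\mathbf T)=\Omega_d((\log n)^{h'+1}).$$

In particular, for every even $k$, the least dimension that requires $\Omega((\log n)^k)$ voters is exactly $2^k$.

**Remark:** Suppose that a random ranking agrees with $\mathbf T$ on each pair with probability at least $1/2+\epsilon$. Averaging as in (1) gives $\operatorname{mc}(\mathbf T)\le\lceil\log n\rceil/\epsilon$. Hence four features produce tournaments that a population of transitive individuals, such as any mixture of BTL models, can match only with $\epsilon=O(1/\log^2n)$.

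**Remark:** Our constants are large, and the results concern fixed dimension and growing $n$. Some exponential dependence in Theorem 5.4 is unavoidable. The parity of the largest common element of two subsets of $[m-1]$ is an argmax matrix of order $m$, and its discrepancy is $2^{-\Omega(m^{1/3})}$ (Buhrman et al., 2007).

## 6. Learning under the DF Model

Since fitting embeddings is NP-hard, our learner predicts without finding them. It keeps a symmetric $2n\times2n$ matrix $\mathbf Z$, initially zero, and has a step size $\eta$ that depends only on $n$ and $d$. On the pair $(i,j)$ it does the following.

1. Let $\mathbf x$ have entries $1/\sqrt2$ in positions $i$ and $n+j$, and zeros elsewhere.
2. Predict $+1$ (a win for $i$) if $\mathbf x^\top e^{\mathbf Z}\mathbf x\ge1$, and $-1$ otherwise.
3. If the outcome $y\in\{\pm1\}$ differs from the prediction, add $\eta y\,\mathbf x\mathbf x^\top$ to $\mathbf Z$.

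It suffices to compute $\mathbf x^\top e^{\mathbf Z}\mathbf x$ to within $\eta/4$. The running time is polynomial in $n$, $d$ and the number of rounds.

**Theorem 6.1.** *Consider any sequence of pairs and outcomes on which some tournament in $\mathrm{DF}_d$ makes $L$ mistakes. With $h=\lfloor\log d\rfloor$, the learner makes at most*

$$4^{d+1}L+2^{O(d^4)}\,n(\log n)^{2h+3}$$

*mistakes.*

For comparison, rankings alone force $\Omega(n\log n)$ mistakes when $L=0$. Running several copies of the learner also recovers the probabilities.

**Theorem 6.2.** *Let $\mathbf P$ follow the DF model in dimension $d$ with an unknown link. Let $\mu$ be any distribution on pairs $i<j$, and let $\beta,\epsilon\in(0,1/2)$. Draw*

$$\frac{2^{O(d^4)}\,n(\log n)^{2h+3}}{\beta\epsilon}$$

*independent pairs from $\mu$, and compare each of them $O(\beta^{-2}(d+\log\frac1{\beta\epsilon}))$ times. In time polynomial in the sample size, one can compute $\hat{\mathbf P}$ with*

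$$\mathbb E\,\mu\{(i,j):|\hat P_{ij}-P_{ij}|\ge\beta\}\le\epsilon.$$

For uniform $\mu$, this gives $\mathbb E\,\mathrm{RMSE}^2\le\beta^2+\epsilon$. The expected prediction accuracy is at least $1-\epsilon$ minus the fraction of pairs with $|P_{ij}-1/2|<\beta$.

## 7. Conclusion

The DF model coincides with three-voter majority in dimension three and exceeds every bounded electorate from dimension four on. Its number of voters and its margin complexity nevertheless remain polylogarithmic, with exponent $\log_2d+O(1)$. This makes it efficiently learnable from nearly linearly many pairs in every fixed dimension.

Two questions remain. For odd $h$, the bounds of Theorem 5.5 differ by a factor of $\log n$. Proposition 5.1 shows that the lower bound is the truth for $h=1$, so the first open case is $d=8$. Also, our lower bounds concern margins, and they do not exclude a different polynomial-time learner whose exponent is independent of $d$.

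## References

Blum, A. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42, 1992.

Bower, A. and Balzano, L. Preference modeling with context-dependent salient features. In *ICML*, 2020.

Brandt, F. and Frank, F. Recognizing $k$-inducible digraphs is NP-complete. arXiv:2611.27965, 2026.

Buhrman, H., Vereshchagin, N., and de Wolf, R. On computation and communication with small bias. In *CCC*, 2007.

Chan, T. M. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.

Chen, S. and Joachims, T. Modeling intransitivity in matchup and comparison data. In *WSDM*, 2016.

Eggermont, C., Hurkens, C., and Woeginger, G. J. Realizing small tournaments through few permutations. *Acta Cybernetica*, 21, 2013.

Erdős, P. and Moser, L. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 9, 1964.

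Hambardzumyan, L., Hatami, H., and Hatami, P. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253, 2023.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Herbster, M., Pasteris, S., and Pontil, M. Mistake bounds for binary matrix completion. In *NIPS*, 2016.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Lee, S. M. and Chen, Y. Pairwise comparisons without stochastic transitivity: Model, theory and applications. arXiv:2501.07437, 2025.

Linial, N. and Shraibman, A. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18, 2009.

Makhijani, R. and Ugander, J. Parametric models for intransitivity in pairwise rankings. In *WWW*, 2019.

Matoušek, J., Nikolov, A., and Talwar, K. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

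McGarvey, D. C. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

Negahban, S., Oh, S., and Shah, D. Rank centrality: Ranking from pairwise comparisons. *Operations Research*, 65, 2017.

Pálvölgyi, D. and Gyárfás, A. Domination in transitive colorings of tournaments. *Journal of Combinatorial Theory, Series B*, 107, 2014.

Parhi, E. and Rajkumar, A. Distinguishing feature model for learning from pairwise comparisons. In *ICML Workshop on the Many Facets of Preference Learning*, 2023.

Rajkumar, A., Veerathu, V., and Mir, A. B. A theory of tournament representations. arXiv:2110.05188, 2021.

Shepardson, D. and Tovey, C. A. Smallest tournaments not realizable by 2/3-majority voting. *Social Choice and Welfare*, 33, 2009.

Sherstov, A. A. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

Shi, Y. and Zhu, Y. Quantum communication complexity of block-composed functions. *Quantum Information & Computation*, 9, 2009.

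Srinivasan, S. and Yehudayoff, A. The discrepancy of greater-than. arXiv:2309.08703, 2023.

Stearns, R. The voting problem. *American Mathematical Monthly*, 66, 1959.

Tomon, I. Factorization norms and Zarankiewicz problems. arXiv:2502.18429, 2025.

## A. Appendix

### Proof of Proposition 5.1

*Proof.* For $d\le2$, the sum in (2) is a positive multiple of $\sum_kz_k$, so the tournament is transitive. Every transitive tournament arises with one feature.

For $d=3$, the sum in (2) is the median of $z_1+z_2$, $z_1+z_3$ and $z_2+z_3$. After a small perturbation, $\mathbf T$ is therefore the majority of the three rankings with scores $e_{i1}+e_{i2}$, $e_{i1}+e_{i3}$ and $e_{i2}+e_{i3}$. The linear map from $\mathbf e_i$ to these scores is invertible, so any three rankings can be obtained. □

### Proof of Proposition 5.2

*Proof.* Given $k$ rankings, let $\mathbf x_i\in\mathbb R^k$ list the heights of item $i$ in them. Use the $2^{k-1}$ features $\langle\mathbf s,\mathbf x_i\rangle$ with $\mathbf s\in F^{-1}(1)$. For $i\ne j$, let $\mathbf s^*=\operatorname{sgn}(\mathbf x_i-\mathbf x_j)$. Over $\{\pm1\}^k$, the quantity $|\langle\mathbf s,\mathbf x_i-\mathbf x_j\rangle|$ is largest exactly at $\pm\mathbf s^*$. Just one of these two vectors is a feature, and the difference in that feature has sign $F(\mathbf s^*)$.

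Conversely, perturb a DF embedding so that the $d^2$ numbers $z_k$ and $z_k\pm z_l$ ($k<l$) are nonzero for every pair of items. The sign of each is the preference of one ranking. These signs determine the outcome, and negating all of them negates it. This defines an odd $F$ on the sign patterns that occur. Extend it to an odd function on all patterns. □

### Proof of Theorem 5.3

A *block matrix* is a square matrix of the form

$$B_{ij}=\mathbb I(i\in I,\ j\in J,\ f(i)=f(j)),$$

where $I,J$ are sets of indices and $f$ is any map. This is a special case of the blocky matrices of Hambardzumyan et al. (2023), and $\gamma_2(\mathbf B)\le1$. For a 0/1 matrix $\mathbf X$, let $\operatorname{bl}(\mathbf X)$ be the least number of block matrices with sum $\mathbf X$. The definition gives the following facts.

- $\gamma_2(\mathbf X)\le\operatorname{bl}(\mathbf X)$, and $\operatorname{bl}(\mathbf X\circ\mathbf Y)\le\operatorname{bl}(\mathbf X)\operatorname{bl}(\mathbf Y)$.
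- The value of $\operatorname{bl}$ on a direct sum is at most its largest value on a summand.
- Replacing $\mathbf X$ by $(X_{g(i)g(j)})_{i,j}$, for any map $g$, does not increase $\operatorname{bl}$.
- The identity matrix is a block matrix. An order matrix on at most $2^R$ elements has $\operatorname{bl}\le R$: use one block matrix for each position at which the binary expansions of two heights can first differ.

The first lemma uses the cancelling pairs of voters of McGarvey (1953) and Erdős & Moser (1964).

**Lemma A.1.** *Let $\mathbf M=\sum_{\nu=1}^N\pm\,\mathbf B_\nu\circ\mathbf G_\nu$, where the $\mathbf B_\nu$ are block matrices and the $\mathbf G_\nu$ are order matrices. If $T_{ij}M_{ij}>0$ for all $i\ne j$, then $\operatorname{vot}(\mathbf T)\le6N$.*

*Proof.* The set $I\times J$ is the disjoint union of $(I\cap J)^2$, $(I\cap J)\times(J\setminus I)$ and $(I\setminus J)\times J$. After tripling $N$, we may thus assume that $I$ and $J$ are equal or disjoint in every term.

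Consider a term $\mathbf X=\mathbf B\circ\mathbf G$. Group the items of $I\cup J$ by their value of $f$, and put every other item in its own group. Take two voters who list the groups in opposite orders. Inside a group, the first voter follows $\mathbf G$. If $I=J$, so does the second. If $I\cap J=\emptyset$, the second voter puts the members of $I$ above those of $J$, and orders each of these two sets in the reverse of $\mathbf G$.

Both voters put $i$ above $j$ exactly when $X_{ij}=1$. Their net vote is therefore $2(\mathbf X-\mathbf X^\top)$. For a term with a minus sign, reverse both voters. The total net vote is $2(\mathbf M-\mathbf M^\top)$, which has the signs of $\mathbf T$. □

**Lemma A.2.** *Let $F:\{\pm1\}^k\to\{\pm1\}$, not necessarily odd, have threshold degree $t\ge1$, and let $q\ge2$. For $\mathbf x,\mathbf y\in[q]^k$, set $A_{\mathbf x\mathbf y}=F(\operatorname{sgn}(\mathbf x-\mathbf y))$ if $\mathbf x$ and $\mathbf y$ differ in every coordinate, and $A_{\mathbf x\mathbf y}=0$ otherwise. Then $\operatorname{mc}(\mathbf A)=\Omega_k((\log q)^t)$.*

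*Proof.* By linear programming duality, there is a nonzero $\psi:\{\pm1\}^k\to\mathbb R$ that satisfies $\psi F\ge0$ and is orthogonal to all polynomials of degree below $t$. Normalize the average of $|\psi|$ to 1. Then

$$\psi(\mathbf s)=\sum_{|I|\ge t}\hat\psi(I)\prod_{r\in I}s_r,\qquad|\hat\psi(I)|\le1.$$

Let $\mathbf H$ be the $q\times q$ matrix with zero diagonal and $H_{xy}=1/(x-y)$, and let $|\mathbf H|$ be its entrywise absolute value. Hilbert's inequality states that the spectral norm of $\mathbf H$ is at most $\pi$. Row sums give $\||\mathbf H|\|\le2(1+\ln q)$. Moreover, $\sum_{x,y}|H_{xy}|=2q\sum_{r=2}^q1/r\ge q\ln q$.

Define $K_{\mathbf x\mathbf y}=\psi(\operatorname{sgn}(\mathbf x-\mathbf y))\prod_r|H_{x_ry_r}|$, read as zero if some coordinate agrees. The term of $\psi$ indexed by $I$ contributes a multiple of a tensor product of $|I|$ copies of $\mathbf H$ and $k-|I|$ copies of $|\mathbf H|$. Hence $\|\mathbf K\|=O_k((\log q)^{k-t})$. All sign patterns carry the same total weight under $\prod_r|H_{x_ry_r}|$, so $\sum|K_{\mathbf x\mathbf y}|\ge(q\ln q)^k$.

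If $A_{\mathbf x\mathbf y}S_{\mathbf x\mathbf y}\ge1$ on the support of $\mathbf A$, then Cauchy-Schwarz applied to an optimal factorization of $\mathbf S$ gives

$$(q\ln q)^k\le\sum_{\mathbf x,\mathbf y}K_{\mathbf x\mathbf y}S_{\mathbf x\mathbf y}\le\|\mathbf K\|\,q^k\,\gamma_2(\mathbf S).\qquad\square$$

*Proof of Theorem 5.3.* Represent the sign of $F$ by an integer polynomial of degree $t$ in the variables $(1+s_r)/2$, and evaluate it entrywise on the $k$ order matrices. In each monomial, expand all factors but one into block matrices. Off the diagonal, the constant 1 equals $\mathbf G+\mathbf G^\top$. Lemma A.1 now gives $\operatorname{vot}=O_F((\log n)^{t-1})$, and (1) gives the upper bound on $\operatorname{mc}$.

For the lower bounds, let $q=\lfloor n^{1/k}\rfloor$ and include the points of $[q]^k$ among the items. Let ranking $r$ sort these points by coordinate $r$, with ties and the remaining items placed arbitrarily. Lemma A.2 gives $\operatorname{mc}=\Omega_F((\log n)^t)$, and (1) gives the lower bound on $\operatorname{vot}$. □

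### Proof of Theorem 5.4

A *hierarchy* is a rooted tree with leaf set $[m]$ in which the children of every node are ordered from top to bottom. This orders the leaves. Write $\operatorname{top}(U)$ for the highest leaf in $U$.

For $V\subseteq[m]$ with $|V|\ge2$, let $\overline V$ be the set of leaves descending from the lowest common ancestor of $V$. The children of that ancestor induce an ordered partition of $V$, which we denote by $\operatorname{split}(V)$. Below, $\Pi$ and $\Pi'$ range over ordered partitions with at least two parts, and $\Pi_1$ is the top part of $\Pi$. A hierarchy assigns values to the variables

$$X_{V,\Pi}=\mathbb I(\operatorname{split}(V)=\Pi),\qquad G_{kl}=\mathbb I(k\text{ is above }l).$$

The halving in the next lemma is related to the conversion of decision trees into decision lists by Blum (1992). Here the tree is unknown, and one polynomial must work for all trees.

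**Lemma A.3.** *Fix $c:[m]\to\{\pm1\}$. For every $U\subseteq[m]$ of size $u\ge1$, there is an integer polynomial $Q_U$ in these variables such that:*

1. *on every hierarchy, $1\le c(\operatorname{top}(U))\,Q_U\le2^u-1$;*
2. *every monomial has at most one factor $G_{kl}$ and at most $\max(0,\lfloor\log u\rfloor-1)$ factors $X_{V,\Pi}$;*
3. *the absolute values of the coefficients sum to at most $(5u)^{2u}$.*

*Proof.* We use induction on $u$. Suppose first that $u\le3$. If $c$ is constant on $U$, let $Q_U$ be that constant. Otherwise some $k\in U$ is the only element of its colour, and we take

$$Q_U=c(k)\Big(1-2\sum_{l\in U\setminus\{k\}}G_{lk}\Big).$$

All three properties hold in both cases.

Now let $u\ge4$. Call $V\subseteq U$ a *cluster* if $|V|\ge2$ and $\overline V\cap U=V$. The set $U$ is a cluster, and so is every part of size at least two in the split of a cluster. If two distinct clusters intersect, one lies inside a single part of the split of the other.

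*Detecting clusters.* For $V\subseteq U$ and an ordered partition $\Pi$ of $V$, define the linear form

$$Y_{V,\Pi}=\sum_{V\subseteq W\subseteq U}(-1)^{|W\setminus V|}\sum_{\Pi':\ \Pi'|_V=\Pi}X_{W,\Pi'}.$$

Here $\Pi'$ partitions $W$, and $\Pi'|_V$ is obtained by intersecting its parts with $V$ and deleting the empty ones.

If $W\subseteq\overline V$, then $V$ and $W$ have the same lowest common ancestor, so $\operatorname{split}(W)|_V=\operatorname{split}(V)$. Otherwise $V$ lies in one part of $\operatorname{split}(W)$, and the restriction cannot be $\Pi$. The inner sum is therefore $\mathbb I(W\subseteq\overline V)\,\mathbb I(\operatorname{split}(V)=\Pi)$. The alternating sum over $V\subseteq W\subseteq\overline V\cap U$ vanishes unless $\overline V\cap U=V$. Hence

$$Y_{V,\Pi}=\mathbb I(V\text{ is a cluster and }\operatorname{split}(V)=\Pi).\tag{3}$$

*The polynomial.* Put

$$Q_U=\sum_{\substack{V\subseteq U,\ \Pi\\ |V|>u/2,\ |\Pi_1|\le u/2}}2^{|V|-|\Pi_1|}\;Y_{V,\Pi}\;Q_{\Pi_1}.\tag{4}$$

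Property 2 follows from $|\Pi_1|\le u/2$. For property 3, there are at most $(u+1)^u$ choices of $(W,\Pi')$ and $2^u$ choices of $V$, and these determine $\Pi$. The coefficient sum is thus at most $(u+1)^u\,2^u\,2^u\,(5u/2)^u\le(5u)^{2u}$.

*Its value.* Fix a hierarchy. By (3), the nonzero terms of (4) come from the clusters of size greater than $u/2$ whose top part has size at most $u/2$. Any two of them intersect, so they form a chain $V_1\supsetneq\dots\supsetneq V_g$. Let $v_r=|V_r|$, and let $w_r$ be the number of elements of $V_r$ outside its top part. The cluster $V_{r+1}$ is too large to lie in the top part of $V_r$, so it lies in another part. In particular, $v_{r+1}\le w_r$.

Start from $U$ and keep passing to the top part as long as that part has size greater than $u/2$. This ends at a member of the chain that contains $\operatorname{top}(U)$. Hence $V_1$ exists and contains $\operatorname{top}(U)$, necessarily in its top part.

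By induction, the term of $V_1$ has sign $c(\operatorname{top}(U))$ and absolute value between $2^{w_1}$ and $2^{v_1}-2^{w_1}$. The other terms have total absolute value at most

$$\sum_{r=2}^g(2^{v_r}-2^{w_r})\le\sum_{r=2}^g(2^{w_{r-1}}-2^{w_r})\le2^{w_1}-1.$$

Thus $1\le c(\operatorname{top}(U))\,Q_U\le2^{v_1}-1$, which proves property 1. □

We now realize each variable $X_{V,\Pi}$ by $O_m(\log n)$ block matrices. The following centroid argument removes any dependence on the precision of the embeddings.

**Lemma A.4.** *Let $\mathbf E$ be a 0/1 matrix with zero diagonal, indexed by a finite alphabet. Give each $i\in[n]$ a word over this alphabet, all of the same length. Let $X_{ij}=E_{\alpha\alpha'}$, where $\alpha$ and $\alpha'$ are the letters of words $i$ and $j$ at their first difference, and let $X_{ij}=0$ for equal words. Then $\operatorname{bl}(\mathbf X)\le(\operatorname{bl}(\mathbf E)+2)\log n$.*

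*Proof.* We may assume that the words are distinct. We use induction on $n$, the case $n=1$ being trivial. Take the longest prefix shared by more than $n/2$ words. It is a proper prefix, since at least two words share it. Group the words that have this prefix by their next letter, and put all other words into one *outer* group. Every group has at most $n/2$ words.

The entries within groups form a direct sum, which needs at most $(\operatorname{bl}(\mathbf E)+2)\log(n/2)$ block matrices. The entries between different non-outer groups are given by $\mathbf E$ on the next letters. As $\mathbf E$ has zero diagonal, they need at most $\operatorname{bl}(\mathbf E)$ more.

If $i$ is outer and $j$ is not, their first difference occurs inside the prefix, so $X_{ij}$ depends only on $i$. These entries form one block matrix. The entries with $j$ outer and $i$ not outer form another. □

Call $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^m$ *generic* if $\mathbf a_i-\mathbf a_j$ has distinct coordinates whenever $i\ne j$. The shifts with odd denominator in the next proof follow Chan (1998).

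**Lemma A.5.** *Let $\mathbf a_1,\dots,\mathbf a_n$ be generic and let $0<\xi\le1/2$. There are an integer $3\le R\le(m/\xi)^{O(1)}$, a set of $R^2$ seeds $\omega$, and 0/1 matrices $\mathbf X^\omega_{V,\Pi}$ with*

$$\operatorname{bl}(\mathbf X^\omega_{V,\Pi})\le(R^{m^2}+2)\log n$$

*that have the following property. For each $i\ne j$ and at least a $1-\xi$ fraction of the seeds, the $(i,j)$ entries of these matrices are the values of the variables $X_{V,\Pi}$ on a hierarchy whose leaves are in decreasing order of the coordinates of $\mathbf a_i-\mathbf a_j$.*

*Proof.* Let $r=\lceil\log(m^2/\xi)\rceil$, and let $R$ be the least odd integer with $R\ge(r+1)m^2/\xi$. For $k<l$, put $x_i^{kl}=a_{ik}-a_{il}$. With $\mathbf z=\mathbf a_i-\mathbf a_j$, we have

$$x_i^{kl}-x_j^{kl}=z_k-z_l.$$

Rescale the vectors so that all the gaps $|z_k-z_l|$, over all $i\ne j$, are at most $2^{-r-R}$. Then choose an integer $D$ such that all of them are at least $2^{-DR}$.

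A seed is a pair $\omega=(\theta,s)\in\{0,\dots,R-1\}^2$. For $0\le p\le D$, define

$$C_p(x)=\big\lfloor2^{\theta+pR}(x+s/R)\big\rfloor.$$

These grids are nested, since $C_{p-1}(x)=\lfloor C_p(x)/2^R\rfloor$.

*The matrices.* Given $V$, assign to item $i$ the word of length $D$ whose $p$-th letter is the tuple

$$\big(C_p(x_i^{kl})\bmod2^R\big)_{k<l\text{ in }V}.$$

Given $\Pi$, set $E_{\alpha\alpha'}=1$ if for all $k<l$ in $V$, the entry $\alpha_{kl}$ is equal to, greater than or less than $\alpha'_{kl}$ according as the part of $k$ is equal to, above or below the part of $l$. Set $E_{\alpha\alpha'}=0$ otherwise.

The diagonal of $\mathbf E$ is zero because $\Pi$ has at least two parts. Each of the conditions has $\operatorname{bl}\le R$, so $\operatorname{bl}(\mathbf E)\le R^{m^2}$. Let $\mathbf X^\omega_{V,\Pi}$ be the matrix of Lemma A.4.

*Most seeds are good.* Fix $i\ne j$ and put $\Delta_p^{kl}=2^{\theta+pR}|z_k-z_l|$. Call a seed *good* if, for all $k<l$ and all $p$,

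$$C_p(x_i^{kl})=C_p(x_j^{kl})\iff\Delta_p^{kl}\le2^{-r}\iff\Delta_p^{kl}<1.\tag{5}$$

Fix $k<l$ and choose the seed uniformly. At most $r$ integers $b$ satisfy $2^{-r}<2^b|z_k-z_l|<1$. The second equivalence therefore fails for some $p$ with probability at most $r/R$.

Condition on a value of $\theta$ for which it holds. The two cells differ whenever $\Delta_p^{kl}\ge1$. By nesting, the first equivalence can then fail only if they differ at the largest $p$ with $\Delta_p^{kl}\le2^{-r}$. Since $R$ is odd, the shift $2^{\theta+pR}s/R$ is uniform on the multiples of $1/R$ modulo 1. The shifts that separate the two points form an arc of length $\Delta_p^{kl}$, so this event has probability at most $2^{-r}+1/R$.

In total, a seed fails to be good with probability at most $\binom m2\big((r+1)/R+2^{-r}\big)\le\xi$.

*A good seed gives a hierarchy.* Write $k\sim_pl$ if $\Delta_p^{kl}\le2^{-r}$. This relation is transitive by (5) and the triangle inequality, because $2\cdot2^{-r}<1$. Its classes are intervals in the ordering of $[m]$ by $\mathbf z$, and they are refined as $p$ grows. There is one class at $p=0$, and all classes are singletons at $p=D$. The classes thus form a hierarchy with the required order of leaves. In it, $\operatorname{split}(V)$ is the partition induced on $V$ at the first $p$ for which $V$ meets more than one class.

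By (5), the cells $C_{p-1}(x_i^{kl})$ and $C_{p-1}(x_j^{kl})$ agree for all $k<l$ in $V$. The words of $i$ and $j$ therefore agree before position $p$. At position $p$, their $(k,l)$ entries are equal if $k\sim_pl$, and otherwise they compare as $z_k$ compares with $z_l$. So $p$ is the first difference, and the $(i,j)$ entry of $\mathbf X^\omega_{V,\Pi}$ is $\mathbb I(\operatorname{split}(V)=\Pi)$. □

Lemmas A.3 and A.5 combine into the decomposition behind all our upper bounds for the DF model.

**Lemma A.6.** *Let $m\ge2$, let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^m$ be generic, and let $c:[m]\to\{\pm1\}$. There are $\lambda\ge1$ and $\mathbf M=\sum_{\nu=1}^N\pm\,\mathbf B_\nu\circ\mathbf G_\nu$, with block matrices $\mathbf B_\nu$ and order matrices $\mathbf G_\nu$, such that $N\le2^{O(m^4)}(\log n)^{\lfloor\log m\rfloor-1}$ and*

$$\lambda\le c\big(\arg\max_k(a_{ik}-a_{jk})\big)\,M_{ij}\le(2^{m+1}-1)\lambda\qquad\text{for all }i\ne j.$$

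*Proof.* Let $\kappa=(5m)^{2m}$, and apply Lemma A.5 with $\xi=1/(2\kappa+2)$. For $k\ne l$, let $\mathbf G^{kl}$ be the order matrix of the ranking with scores $a_{ik}-a_{il}$. Its $(i,j)$ entry is $\mathbb I(z_k>z_l)$, where $\mathbf z=\mathbf a_i-\mathbf a_j$.

Evaluate $Q_{[m]}$ entrywise on the matrices $\mathbf X^\omega_{V,\Pi}$ and $\mathbf G^{kl}$. Multiply each monomial that has no factor $G_{kl}$ by $\mathbf G^{12}+\mathbf G^{21}$, which changes nothing off the diagonal. Let $\mathbf M$ be the sum of the results over all seeds.

Fix $i\ne j$, and multiply the $(i,j)$ entries by the colour of the maximizer. By Lemma A.3, a good seed contributes a value in $[1,2^m-1]$. Any other seed contributes a value in $[-\kappa,\kappa]$, because all variables are still 0 or 1. The average is thus at least $1-\xi-\xi\kappa=1/2$ and at most $2^m-1/2$. This proves the displayed bounds with $\lambda=R^2/2$.

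Finally, expand each $\mathbf X^\omega_{V,\Pi}$ into block matrices. This gives

$$N\le2R^2\kappa\,\big((R^{m^2}+2)\log n\big)^{\lfloor\log m\rfloor-1}.$$

Since $\log R=O(m\log m)$, the bound on $N$ follows. □

*Proof of Theorem 5.4.* Perturb the $2n$ vectors $\mathbf a_1,\dots,\mathbf a_n,\mathbf b_1,\dots,\mathbf b_n$ so that they are generic and every new maximizer was a maximizer before. Apply Lemma A.6 to them. Let $\mathbf S$ be the submatrix of $\mathbf M/\lambda$ with rows $\mathbf a_i$ and columns $\mathbf b_j$. It satisfies the entrywise bounds, and $\gamma_2(\mathbf S)\le N\lceil\log2n\rceil$.

For the converse, let $t=\lfloor\log m\rfloor$ and $q=\lfloor n^{1/t}\rfloor$. The parity function $F(\mathbf s)=s_1\cdots s_t$ is orthogonal to all polynomials of lower degree, so its threshold degree is $t$. Give the row and the column $\mathbf x\in[q]^t$ the $2^t$ scores $\langle\mathbf s,\mathbf x\rangle$, with $\mathbf s\in\{\pm1\}^t$ coloured by $F(\mathbf s)$. If $\mathbf x$ and $\mathbf y$ differ in every coordinate, the unique maximizer of $\langle\mathbf s,\mathbf x-\mathbf y\rangle$ is $\operatorname{sgn}(\mathbf x-\mathbf y)$. The matrix of Lemma A.2 is therefore an argmax matrix of order $2^t$. Repeating scores, rows and columns brings its order to $m$ and its size to $n$. □

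### Proof of Theorem 5.5

*Proof.* Apply Lemma A.6 with $m=2d$ to a small generic perturbation of the vectors $(\mathbf e_i,-\mathbf e_i)$, coloured as in Section 4. Since $\lfloor\log2d\rfloor-1=h$, Lemma A.1 gives the bound on $\operatorname{vot}$. Inequality (1) gives the bound on $\operatorname{mc}$.

For the converse, the parity of $h'+1$ bits is an odd function of threshold degree $h'+1$. By Proposition 5.2, its aggregates lie in $\mathrm{DF}_{2^{h'}}\subseteq\mathrm{DF}_d$. Now apply Theorem 5.3. □

### Proof of Theorem 6.1

*Proof.* We give the standard matrix Winnow analysis for any argmax matrix $\mathbf A$ of order $m$. Assume that $A_{ij}\ne0$ in every round and that $y\ne A_{ij}$ in at most $L$ rounds. Take $\mathbf S$ from Theorem 5.4, let $\Gamma\ge1$ be the bound on $\gamma_2(\mathbf S)$ given there, and set $\eta=1/(2\Gamma)$.

Write $S_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$. By rescaling and adding two coordinates, we may assume that all $2n$ vectors have squared norm $\Gamma$. Let $\mathbf U$ be their Gram matrix divided by $\Gamma$. Then $\mathbf U\succeq0$, $\operatorname{tr}\mathbf U=2n$ and $\mathbf x^\top\mathbf U\mathbf x=1+S_{ij}/\Gamma$.

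The Golden-Thompson inequality states that $\operatorname{tr}e^{\mathbf Z+\mathbf Z'}\le\operatorname{tr}(e^{\mathbf Z}e^{\mathbf Z'})$ for symmetric matrices. Since $\mathbf x\mathbf x^\top$ is a projection, an update increases $\operatorname{tr}e^{\mathbf Z}$ by at most

$$(e^{\eta y}-1)\,\mathbf x^\top e^{\mathbf Z}\mathbf x\le(e^{\eta y}-1)+|e^{\eta y}-1|\,\eta/4\le\eta y+\eta^2.$$

The first inequality holds because the prediction was wrong, and the second because $\eta\le1/2$. After $M$ mistakes, with sums taken over those rounds,

$$\operatorname{tr}e^{\mathbf Z}\le2n+\eta\sum y+\eta^2M.$$

In an eigenbasis of $\mathbf Z$, the diagonal entries of $\mathbf U$ are nonnegative and sum to $2n$. Applying $u\zeta\le e^\zeta+u\ln u-u$ to each of them and the corresponding eigenvalue gives

$$\eta\sum y+\frac\eta\Gamma\sum yS_{ij}=\operatorname{tr}(\mathbf U\mathbf Z)\le\operatorname{tr}e^{\mathbf Z}+2n\ln(2n)-2n.$$

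Hence $\sum yS_{ij}\le M/2+4\Gamma^2n\ln(2n)$. The entrywise bounds on $\mathbf S$ give $\sum yS_{ij}\ge M-2^{m+1}L$. Therefore

$$M\le2^{m+2}L+8\Gamma^2n\ln(2n).\tag{6}$$

Taking $m=2d$ proves the theorem. □

### Proof of Theorem 6.2

*Proof.* For $\tau\in(0,1)$, let $\mathbf A^\tau$ have zero diagonal, with $A^\tau_{ij}=1$ if $P_{ij}>\tau$ and $A^\tau_{ij}=-1$ otherwise. We claim that it is an argmax matrix of order $2d+1$.

Since $\phi$ is nondecreasing and there are finitely many pairs, there is $b\ne0$ such that every pair has $|z_{k^*}|\ne|b|$ and $A^\tau_{ij}=\operatorname{sgn}(z_{k^*}-b)$. Take $\mathbf a_i=(\mathbf e_i,-\mathbf e_i,|b|)$ and $\mathbf b_j=(\mathbf e_j,-\mathbf e_j,0)$. Colour the first $2d$ coordinates as in Section 4 and the last by $-\operatorname{sgn}b$. Every maximizer then has colour $\operatorname{sgn}(z_{k^*}-b)$, which proves the claim.

As $\lfloor\log(2d+1)\rfloor=h+1$, the bound (6) for $\mathbf A^\tau$ reads $M\le CL+B$, where $C=2^{2d+3}$ and $B=2^{O(d^4)}n(\log n)^{2h+3}$.

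*The estimator.* Let $J=\lceil2/\beta\rceil$, and run one learner for each threshold $\tau=r/J$ with $1\le r<J$. Process $N=\lceil4JB/\epsilon\rceil$ sampled pairs in turn. For each, let $\tilde P$ be the fraction of $K$ comparisons won by $i$. Give the pair to every learner with $|\tilde P-\tau|\ge1/(2J)$, with the label $\operatorname{sgn}(\tilde P-\tau)$.

At any time, let $\hat P_{ij}$, for $i<j$, be $1/J$ times the number of learners that predict $+1$, and let $\hat P_{ji}=1-\hat P_{ij}$. Output the matrix $\hat{\mathbf P}$ held just before a uniformly random round.

*Its error.* Call a round *accurate* if $|\tilde P-P_{ij}|<1/(2J)$. By Hoeffding's inequality, given the past and the current pair, a round is inaccurate with probability at most $\delta=2e^{-K/(2J^2)}$. Choose $K=O(\beta^{-2}(d+\log\frac1{\beta\epsilon}))$ so that $\delta\le\epsilon/(4JC)$. In an accurate round all labels given are correct, and every learner with $|P_{ij}-\tau|\ge1/J$ receives one.

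If all learners with $|P_{ij}-\tau|\ge1/J$ predict correctly, then $JP_{ij}-2<J\hat P_{ij}<JP_{ij}+1$, and so $|\hat P_{ij}-P_{ij}|<\beta$. Consequently, an accurate round with $|\hat P_{ij}-P_{ij}|\ge\beta$ causes a mistake by some learner.

The expected total number of mistakes is at most $J(C\delta N+B)$. Each sampled pair is independent of the current $\hat{\mathbf P}$, so the output satisfies

$$\mathbb E\,\mu\{(i,j):|\hat P_{ij}-P_{ij}|\ge\beta\}\le\frac{J(C\delta N+B)}{(1-\delta)N}\le\epsilon.\qquad\square$$
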